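\documentclass[11pt,letterpaper]{article}
\usepackage[total={6.5in,9.5in}]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{restated}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\CD}{\widetilde{\mathrm{CD}}}
\newcommand{\Fib}{\mathrm{Fib}}
\newcommand{\diag}{\operatorname{diag}}

\title{How Often Can Privacy Reverse Unfairness?\\
The Noisy Chernoff Difference Beyond Isotropic Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise added for privacy can change which of two groups is easier to classify. Nichani, Hsu, Chen and Jeong measure this effect by the \emph{Noisy Chernoff Difference}, and prove that it has three possible behaviors when each group is an isotropic Gaussian model. We first allow each group an arbitrary covariance matrix in $\R^d$ and determine all possible curves, up to reparametrization of the noise. There are exactly $\Fib_{2d+3}-2=3,11,32,87,\dots$ behaviors, and the privileged group can change $2d-1$ times but no more. We then treat four arbitrary Gaussians, for which no closed form is available. The number of reversals is always $O(d^3)$, and for small perturbations of a generic group its maximum over a fixed noise interval is $\Theta(d^2)$. Finally, one-dimensional Gaussian mixtures approximate every continuous curve that vanishes at infinity, so no finite classification extends to them.
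\end{abstract}

\section{Introduction}

A simple way to protect training data is to add Gaussian noise to the features. Every group receives the same noise, but the groups need not lose accuracy at the same rate. \citet{nichani} study this effect through the gap between the Chernoff Informations of two groups, viewed as a function of the noise variance. Their central result (Theorem~1 of that paper) assumes that the two classes of one group have covariance $\sigma^2\I$ and those of the other have covariance $\tau^2\I$. The gap then does one of three things: it decays, it rises to a maximum and decays, or it falls to zero before rising to a maximum and decaying. In particular, the privileged group changes at most once.

Features are rarely isotropic, and two classes rarely share a covariance. Which behaviors are possible without these assumptions, and when do the three cases remain valid? Our contributions are as follows.

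\begin{itemize}
\item We give a \textbf{complete classification for arbitrary group covariances} (Theorem~\ref{thm:main}). Up to reparametrization, the only constraint on a signed gap that tends to zero is a bound on its number of turning points. The isotropic theorem is the case of one eigenvalue per group. We also extend its three explicit conditions to all models with at most one spectral sign change (Corollary~\ref{cor:three}).
\item We treat \textbf{four arbitrary Gaussians} (Theorem~\ref{thm:general}). We bound the number of reversals by a polynomial in the dimension, uniformly over all means and covariances. We show that the number can be quadratic in $d$, and that this order is exact near a generic group.
\item We prove that \textbf{Gaussian mixtures are universal}, already with one feature (Theorem~\ref{thm:mix}).
\end{itemize}

\section{Related Works}

\textbf{Privacy and Fairness.}
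\citet{bagdasaryan} observe that private training can cost some groups more accuracy than others, and \citet{cummings} study when privacy and fairness are compatible. \citet{khani} show that equal feature noise produces unequal losses in linear regression. The closest work is \citet{nichani}, whose model and definitions we adopt. Beyond isotropic Gaussians, they investigate the shape of the gap by experiment.

\paragraph{Chernoff Information.}
The quantity goes back to \citet{chernoff}, and \citet{dutta} use its disparity across groups to explain the trade-off between fairness and accuracy. \citet{nielsen} gives formulas and numerical methods for a fixed pair of Gaussians. Counting crossings as noise varies has a precedent in the single-crossing property of the minimum mean-square error \citep{guo}.

\paragraph{Counting Zeros.}
Several of our tools are classical. Lemma~\ref{lem:signs} is a form of Descartes' rule of signs \citep[see][]{karlin}. Lemma~\ref{lem:heights} is a version of the theorem of \citet{davis} on polynomials with prescribed extreme values, which is also known for Chebyshev systems \citep[see][]{fitzgerald}. Lemma~\ref{lem:zeros} uses the Rolle method of \citet{khovanskii}; see \citet{lotz} for an exposition and \citet{amendola} for an application to modes of Gaussian mixtures. Producing many zeros by counting dimensions is a standard device, used for Pfaffian functions by \citet{bickerton}. We prove these three lemmas in the forms we need.

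\section{Problem Setting and Background}

Group $P$ has class-conditional feature distributions $P_0,P_1$ on $\R^d$, and group $Q$ has $Q_0,Q_1$. The classes are equally likely and each group has its own classifier. The separability of a group is its Chernoff Information
\[
C(P_0,P_1)=-\inf_{u\in(0,1)}\log\int P_0(x)^{1-u}P_1(x)^u\,dx .
\]
All covariance matrices below are positive definite.

\textbf{Privacy.} Independent noise $\N(0,t\I)$ is added to the features, and a larger variance $t=\eta^2$ means stronger privacy. Let $C_P(t)$ and $C_Q(t)$ be the Chernoff Informations of the two groups after the noise is added.

\begin{definition}[Noisy Chernoff Difference, \citealp{nichani}]
The signed gap and the Noisy Chernoff Difference are
\[
f(t)=C_P(t)-C_Q(t),\qquad \CD_t=|f(t)|.
\]
\end{definition}

For Gaussian data, $f$ is real analytic on $[0,\infty)$ and tends to $0$ (Appendix~\ref{app:background}). When $f\not\equiv0$, a level $t>0$ is a \emph{reflection point} if $f(t)=0$, a \emph{reversal} if $f$ changes sign at $t$, and a \emph{turning point} if $f'$ changes sign at $t$. At a reversal the privileged (more separable) group changes.

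\begin{definition}[Behavior]
List the local extrema of $\CD_t$ on $(0,\infty)$ from left to right. Write $\mathsf M$ for a maximum, $\mathsf R$ for a reflection point, and $\mathsf V$ for a valley, that is, a positive local minimum. The resulting word is the \emph{behavior} of the data. If $f\equiv0$, the behavior is the empty word $\varnothing$.
\end{definition}

Cases 1, 2 and 3 of \citet{nichani} are the words $\mathsf M$, $\mathsf{RM}$ and $\varnothing$. Call a finite word \emph{admissible} if $\mathsf M$ alternates with letters from $\{\mathsf R,\mathsf V\}$ and the word is empty or ends in $\mathsf M$. Its \emph{cost} is the number of its letters equal to $\mathsf M$ or $\mathsf V$.

\section{Group Covariances: A complete list of behaviors}

In this section
\begin{equation}\label{eq:model}
P_i=\N(\mu_i,\Sigma),\qquad Q_i=\N(\zeta_i,\Gamma),\qquad i=0,1.
\end{equation}
Put $\Delta_P=\mu_1-\mu_0$ and $\Delta_Q=\zeta_1-\zeta_0$. Let $\Pi^\Sigma_\lambda$ be the orthogonal projection onto $\ker(\Sigma-\lambda\I)$, and define $\Pi^\Gamma_\lambda$ likewise.

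\begin{lemma}\label{lem:closed}
In model \eqref{eq:model},
\[
f(t)=\frac18\sum_\lambda\frac{c_\lambda}{t+\lambda},\qquad
c_\lambda=\|\Pi^\Sigma_\lambda\Delta_P\|^2-\|\Pi^\Gamma_\lambda\Delta_Q\|^2 .
\]
\end{lemma}

Let $\nu$ be the number of sign changes among the nonzero $c_\lambda$, ordered by $\lambda$. We call it the number of \emph{spectral sign changes}. The Fibonacci numbers are indexed by $\Fib_1=\Fib_2=1$.

\begin{theorem}\label{thm:main}
Fix $1\le r,s\le d$. Consider all models \eqref{eq:model} on $\R^d$ in which $\Sigma$ has at most $r$ and $\Gamma$ at most $s$ distinct eigenvalues. Let $K=2r-1$ if $r=s$, and $K=2\min(r,s)$ otherwise.
\begin{enumerate}
\item[(i)] In every such model, $f$ has at most $\nu\le K$ turning points.
\item[(ii)] Conversely, let $g:[0,\infty)\to\R$ be continuous, tend to $0$, and consist of at most $K+1$ strictly monotone pieces. Then there are such a model and an increasing homeomorphism $h$ of $[0,\infty)$ with $f\circ h=g$ or $f\circ h=-g$. In particular $\CD_{h(t)}=|g(t)|$ for all $t$.
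\item[(iii)] A word is the behavior of such a model if and only if it is admissible and has cost at most $K$. There are exactly $\Fib_{K+4}-2$ behaviors.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Three choices of $r$ and $s$ are of particular interest.

\textbf{Two Isotropic Groups.} Here $r=s=1$ and $K=1$. We recover the three behaviors of \citet{nichani} in every dimension.

\textbf{One Isotropic Group.} Here $r=1$, $s=d\ge2$ and $K=2$. There are six behaviors, however large $d$ is. The new ones are $\mathsf{VM}$, $\mathsf{MRM}$ and $\mathsf{RMRM}$. In $\mathsf{VM}$, noise first helps fairness and then hurts it, while the same group stays privileged. In $\mathsf{MRM}$, a little noise widens the gap and more noise closes it completely.

\textbf{Unrestricted Covariances.} Here $r=s=d$, so there are $\Fib_{2d+3}-2$ behaviors. Each reversal is followed by a turning point before the next reversal, so the largest number of reversals is exactly $2d-1$. For example, $\Sigma=\diag(2,4)$, $\Gamma=\diag(1,3)$, $\Delta_P=(\sqrt{30},\sqrt{35})$ and $\Delta_Q=(2,\sqrt{60})$ give
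\[
f(t)=\frac{(t-1)(t-2)(t-3)}{8(t+1)(t+2)(t+3)(t+4)} .
\]

The original three cases remain valid, with explicit conditions, whenever $\nu\le1$. This holds, for instance, if no eigenvalue of $\Gamma$ exceeds the smallest eigenvalue of $\Sigma$.

\begin{corollary}\label{cor:three}
Suppose $\nu\le1$, and let $a_j=\Delta_P^\top\Sigma^{-j}\Delta_P-\Delta_Q^\top\Gamma^{-j}\Delta_Q$ for $j=0,1,2$. The behavior is
\begin{enumerate}
\item[(i)] $\mathsf M$ if $a_0a_2<0\le a_0a_1$, \hfill\textbf{(Case 1)}
\item[(ii)] $\mathsf{RM}$ if $a_0a_1<0$, \hfill\textbf{(Case 2)}
\item[(iii)] $\varnothing$ otherwise. \hfill\textbf{(Case 3)}
\end{enumerate}
\end{corollary}

For $\Sigma=\sigma^2\I$ and $\Gamma=\tau^2\I$ these are the conditions of \citet{nichani}, with one correction. Their statement assigns the boundary $\tau^2/\sigma^2=\|\Delta_Q\|^2/\|\Delta_P\|^2<1$ to Case~3. It belongs to Case~1, since the gap starts at zero and then grows.

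\begin{remark}[Connection to equal opportunity]
In model \eqref{eq:model}, the Bayes classifier for the noisy features of group $P$ has false negative rate $\Phi(-\sqrt{2C_P(t)})$, where $\Phi$ is the standard normal distribution function, and similarly for $Q$. So the reversals are exactly the sign changes of the equal opportunity gap of these classifiers.
\end{remark}

\section{Arbitrary Gaussians: Quadratically many reversals}

Now let $P_i=\N(\mu_i,\Sigma_i)$ and $Q_i=\N(\zeta_i,\Gamma_i)$, and put
\[
k_P=\operatorname{rank}(\Sigma_0-\Sigma_1),\qquad k_Q=\operatorname{rank}(\Gamma_0-\Gamma_1).
\]
The optimal exponent $u$ now moves with the noise and in general solves a transcendental equation, so Lemma~\ref{lem:closed} has no analogue. We give the set of Gaussian pairs the topology of their means and covariances.

\begin{theorem}\label{thm:general}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] For any four Gaussians on $\R^d$ with $f\not\equiv0$, each of $f$ and $f'$ has at most
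\[
10^4\,d\,(k_P+1)(k_Q+1)
\]
zeros in $(0,\infty)$. In particular, only finitely many behaviors occur in each dimension.
\item[(ii)] There is an open dense set of Gaussian pairs $Q=(Q_0,Q_1)$ with the following property. For every interval $I=[t_-,t_+]$ with $0<t_-<t_+$, and every sufficiently small neighborhood $U$ of $Q$,
\[
\frac{d(d+5)}2-1\ \le\ \max_{P\in U}\ \#\{\text{reversals in }I\}\ \le\ 4\cdot10^4\,d^2 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:general}; we have not optimized the constants in the upper bounds. For $d=1$, part (ii) gives two reversals, so the three cases fail on the real line once the class variances may differ. If the ranks $k_P,k_Q$ are bounded, the worst case remains linear in $d$.

To see where the quadratic growth comes from, note that a Gaussian pair has $d(d+5)/2$ parameters modulo rigid motions. When $\Sigma_0=\Sigma_1$, the optimal exponent stays at $1/2$ and $C_P$ depends on only $2d$ numbers. We show that for a generic pair the motion of the exponent makes $C_P$ sensitive to all $d(d+5)/2$ parameters. That many values of the curve can then be adjusted independently.

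\section{Gaussian Mixtures: Every curve can be approximated}

\citet{nichani} report Gaussian mixtures whose curves resemble their Cases 1 and 2. In general, mixtures place no restriction on the shape of the curve.

\begin{theorem}\label{thm:mix}
Let $g:[0,\infty)\to\R$ be continuous and tend to $0$, and let $\varepsilon>0$. There are finite mixtures $P_0,P_1,Q_0,Q_1$ of unit-variance Gaussians on $\R$ with $\sup_{t\ge0}|f(t)-g(t)|<\varepsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:mix}. With a single feature, one can thus prescribe the privileged group, and approximately the size of its advantage, at any finite set of noise levels.

\section{Conclusion and Future Work}

The three isotropic behaviors are the first case of an exact classification, in which the number of turning points is governed by the spectra of the group covariances. Class-dependent covariances raise the number of reversals from linear to at least quadratic in the dimension, and mixtures remove every bound.

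One gap remains. Over all Gaussian data and all noise levels, we place the largest number of reversals between order $d^2$ and order $d^3$. We prove a matching quadratic upper bound only in the setting of Theorem~\ref{thm:general}(ii). Our results also describe what is possible, and do not say how large repeated swings are in real data. Since $C_P$ and $C_Q$ are non-increasing, the total variation of $f$ is at most $C_P(0)+C_Q(0)$, so many large swings require well-separated classes.

\appendix
\section*{Appendix}

Appendix~\ref{app:background} collects facts about the Chernoff Information of Gaussians. Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:three}. Appendices~\ref{app:general} and~\ref{app:mix} prove Theorems~\ref{thm:general} and~\ref{thm:mix}.

\section{Background on Gaussian Chernoff Information}\label{app:background}

Let $P_i=\N(\mu_i,\Sigma_i)$ and $\Delta=\mu_1-\mu_0$. Put
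\[
M=u\Sigma_0+(1-u)\Sigma_1+t\I,\qquad D(u,t)=\det M .
\]
The standard Gaussian integral \citep[see][]{nielsen} gives $C_P(t)=\max_{0\le u\le1}F(u,t)$, where
\begin{equation}\label{eq:F}
F(u,t)=\frac{u(1-u)}2\Delta^\top M^{-1}\Delta+\frac12\log D(u,t)-\frac u2\log D(1,t)-\frac{1-u}2\log D(0,t).
\end{equation}
As $t\to\infty$, $F\to0$ uniformly in $u$. If $\Sigma_0=\Sigma_1=\Sigma$, the logarithms cancel and $C_P(t)=\frac18\Delta^\top(\Sigma+t\I)^{-1}\Delta$. Diagonalizing proves Lemma~\ref{lem:closed}.

If $P_0=P_1$ then $C_P\equiv0$. Suppose $P_0\ne P_1$. Then $-F_{uu}$ is the variance of a nonconstant log-likelihood ratio under a Gaussian, so $F_{uu}<0$. Since $F(0,t)=F(1,t)=0$, there is a unique maximizer $u(t)\in(0,1)$, determined by $F_u=0$. By the implicit function theorem, $u(t)$ and $C_P(t)$ are jointly analytic in $t$ and the parameters of the pair. Since $F_u(u(t),t)=0$, the derivative of $C_P$ in $t$ or in a parameter equals the corresponding partial derivative of $F$ at $(u(t),t)$.

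\begin{lemma}\label{lem:degree}
Let $W=D(u,t)^3D(0,t)D(1,t)$, which is positive on $[0,1]\times[0,\infty)$. Then $WF_t$, $WF_{ut}$ and $WF_{uu}$ are polynomials. They and $W$ have degree at most $5d$ in $t$ and at most $3k_P+2$ in $u$. The same holds for $W$ times a first derivative of $F$ in the parameters, with $d$ in place of $k_P$.
\end{lemma}

\begin{proof}
We have $\Delta^\top M^{-1}\Delta=A/D$ with $A=\det(M+\Delta\Delta^\top)-\det M$. Both $A$ and $D$ have degree at most $d$ in $t$ and at most $k_P$ in $u$, because $u$ multiplies a matrix of rank $k_P$. Their parameter derivatives have degree at most $d$ in each variable. No logarithm survives in the listed derivatives of \eqref{eq:F}. After multiplication by $W$, each term is a product of a polynomial in $u$ of degree at most $2$, three factors taken from $A$, $D$ and their derivatives, and two factors taken from $D(0,t)$, $D(1,t)$ and their derivatives.
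\end{proof}

\section{Group Covariance Proofs}\label{app:main}

\begin{lemma}\label{lem:signs}
Let $0<\lambda_0<\dots<\lambda_n$ and let $p\ge1$ be an integer. If $c\ne0$ has $\nu$ sign changes, then $\phi(t)=\sum_jc_j(t+\lambda_j)^{-p}$ has at most $\nu$ zeros in $[0,\infty)$, counted with multiplicity.
\end{lemma}

\begin{proof}
Discard the zero coefficients and use induction on $\nu$, for all $p$ at once. The case $\nu=0$ is clear. Otherwise choose $\lambda$ strictly between two consecutive nodes whose coefficients have opposite signs. Then
\begin{equation}\label{eq:laguerre}
\bigl((t+\lambda)^p\phi(t)\bigr)'=p(t+\lambda)^{p-1}\sum_j\frac{c_j(\lambda_j-\lambda)}{(t+\lambda_j)^{p+1}} .
\end{equation}
The new coefficients have $\nu-1$ sign changes, and Rolle's theorem completes the induction.
\end{proof}

\begin{lemma}\label{lem:heights}
Let $0<\lambda_0<\dots<\lambda_k$ and $\ell_0,\dots,\ell_k>0$. There are $c\in\R^{k+1}$ and $0=t_0<t_1<\dots<t_{k+1}=\infty$ such that $\phi_c(t)=\sum_jc_j(t+\lambda_j)^{-2}$ has simple zeros at $t_1,\dots,t_k$, has no other zeros in $[0,\infty)$, and satisfies $\int_{t_i}^{t_{i+1}}|\phi_c|=\ell_i$ for all $i$. The $c_j$ are nonzero and alternate in sign.
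\end{lemma}

\begin{proof}
The case $k=0$ is immediate, so let $k\ge1$. For $c$ on the unit sphere $S^k$, the function $\phi_c$ is integrable and has finitely many zeros. Hence $\int_0^t|\phi_c|\big/\int_0^\infty|\phi_c|$ is continuous in $(c,t)$ and increases strictly from $0$ to $1$. Let $t_i(c)$, for $1\le i\le k$, be the point where it equals $(\ell_0+\dots+\ell_{i-1})/(\ell_0+\dots+\ell_k)$. Each $t_i(c)$ is continuous and even in $c$. Therefore
\[
c\longmapsto\bigl(\phi_c(t_1(c)),\dots,\phi_c(t_k(c))\bigr)
\]
is a continuous odd map $S^k\to\R^k$. By the Borsuk--Ulam theorem it vanishes at some $c$. This $\phi_c$ has $k$ distinct zeros. By Lemma~\ref{lem:signs} they are simple, there are no others, and $c$ has $k$ sign changes. Multiplying $c$ by a positive constant gives the required integrals.
\end{proof}

\begin{restated}[Restatement of Theorem~\ref{thm:main}]
For models \eqref{eq:model} with at most $r$ and $s$ distinct eigenvalues: (i) $f$ has at most $\nu\le K$ turning points; (ii) every continuous $g$ that tends to $0$ and has at most $K+1$ strictly monotone pieces occurs, up to sign and reparametrization; (iii) the behaviors are the $\Fib_{K+4}-2$ admissible words of cost at most $K$.
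\end{restated}

\begin{proof}
\textbf{Part (i).} If all $c_\lambda$ vanish there is nothing to prove. Otherwise Lemma~\ref{lem:signs} with $p=2$ shows that $f'$ has at most $\nu$ zeros. A positive $c_\lambda$ occurs only at an eigenvalue of $\Sigma$, and a negative one only at an eigenvalue of $\Gamma$. An alternating sequence with at most $r$ positive and $s$ negative terms has length at most $K+1$. Hence $\nu\le K$.

\textbf{Part (ii).} Let $g$ have $k+1\le K+1$ maximal monotone pieces, and let $\ell_i$ be the absolute change of $g$ over the $i$th piece. Apply Lemma~\ref{lem:heights} with any nodes, and put $f_*(t)=\sum_jc_j/(t+\lambda_j)$. Since $f_*'=-\phi_c$, the function $f_*$ has $k+1$ strictly monotone pieces of alternating direction, with absolute changes $\ell_i$. Replacing $c$ by $-c$ if needed, the directions agree with those of $g$. Both functions tend to $0$, so they take the same values at the ends of corresponding pieces. Setting $h=f_*^{-1}\circ g$ on each piece defines an increasing homeomorphism with $f_*\circ h=g$.

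The $k+1\le K+1$ coefficients alternate, so one of $\pm c$ has at most $r$ positive and at most $s$ negative entries. Call it $c'$. For each $c'_j>0$, give $P$ an independent coordinate with variance $\lambda_j$ and mean difference $\sqrt{8c'_j}$. For each $c'_j<0$, give $Q$ one with variance $\lambda_j$ and mean difference $\sqrt{-8c'_j}$. Fill each group up to dimension $d$ with coordinates of zero mean difference, repeating a variance already used by that group (or using $1$ if there is none). Lemma~\ref{lem:closed} gives $f=\pm f_*$.

\textbf{Part (iii).} Maxima and minima of $|f|$ alternate, and the last extremum is a maximum because $|f|\to0$. Each $\mathsf M$ or $\mathsf V$ is a turning point of $f$. So every behavior is admissible with cost at most $K$.

Conversely, take an admissible word of cost $k\le K$. Draw a nonnegative, continuous, piecewise strictly monotone function that tends to $0$ and has this sequence of extrema. Switch its sign at each $\mathsf R$. The resulting function $g$ is monotone across each $\mathsf R$, so it has $k+1$ monotone pieces. Part (ii) realizes $|g|$, and hence the word.

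An admissible word is an optional initial $\mathsf M$, of cost $1$, followed by blocks $\mathsf{RM}$ of cost $1$ and $\mathsf{VM}$ of cost $2$. There are $\Fib_{k+1}$ block sequences of cost $k$. With $\Fib_0=0$, there are thus $\Fib_{k+1}+\Fib_k=\Fib_{k+2}$ admissible words of cost $k$. Finally, $\sum_{k=0}^K\Fib_{k+2}=\Fib_{K+4}-2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
Note that $a_j=\sum_\lambda c_\lambda\lambda^{-j}$. If $\nu=0$, the $a_j$ have the same sign and $|f|$ is non-increasing. Let $\nu=1$. The behavior has cost at most $1$, so it is $\varnothing$, $\mathsf M$ or $\mathsf{RM}$. Choose $\lambda_*$ separating the nodes with positive coefficients from those with negative ones. By \eqref{eq:laguerre}, the function $(t+\lambda_*)^p\sum_\lambda c_\lambda(t+\lambda)^{-p}$ is strictly monotone. It equals $\lambda_*^pa_p$ at $t=0$ and tends to $a_0$. Taking $p=1$, a reflection point exists exactly when $a_0a_1<0$. Taking $p=2$, a turning point exists exactly when $a_0a_2<0$.
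\end{proof}

\section{Arbitrary Gaussian Proofs}\label{app:general}

\subsection{Counting zeros along the optimal exponents}

Suppose $P_0\ne P_1$ and $Q_0\ne Q_1$. Write $F(u,t)$, $u(t)$, $W_P$ for the objects of Appendix~\ref{app:background} attached to $P$, and $G(v,t)$, $v(t)$, $W_Q$ for those attached to $Q$. The \emph{multidegree} of a polynomial in $(t,u,v)$ is the vector of its degrees in the three variables. Vectors are compared entrywise.

We use the multihomogeneous B\'ezout theorem \citep{morgan}: three polynomials with multidegrees at most $e_1,e_2,e_3$ have at most as many isolated common zeros in $\mathbb C^3$ as the permanent of the matrix with rows $e_1,e_2,e_3$.

\begin{lemma}\label{lem:zeros}
Let $\delta\ge(10d,\,3k_P+3,\,3k_Q+3)$ be an integer vector, and let $H$ be a real polynomial of multidegree at most $\delta$. Put $\gamma(t)=(t,u(t),v(t))$. If $H\circ\gamma\not\equiv0$, then it has at most $108\,\delta_1\delta_2\delta_3$ distinct zeros in $(0,\infty)$.
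\end{lemma}

\begin{proof}
\textbf{Step 1: a compact surface.} Let $t_1<\dots<t_n$ be zeros. By analyticity we can choose $0<s_0<t_1<s_1<\dots<t_n<s_n<T$ with $H(\gamma(s_i))\ne0$. Put $\Omega=(0,T)\times(0,1)^2$ and
\[
Z=H^2-\varepsilon\,t(T-t)\,u(1-u)\,v(1-v)+\varepsilon' .
\]
Take $\varepsilon>0$ small and then $\varepsilon'>0$ small, so that $Z(\gamma(s_i))>0$ and $Z(\gamma(t_i))<0$ for all $i$. By Sard's theorem we may also choose $\varepsilon'$ so that $0$ is a regular value of both $Z$ and $Z\circ\gamma$. Since $Z\ge\varepsilon'$ on $\partial\Omega$, the set $S=\Omega\cap\{Z=0\}$ is a compact smooth surface without boundary. The curve $\gamma$ crosses it transversally at least $2n$ times.

For smooth functions $a,b$ on $\Omega$, let $J(a,b)=\det(\nabla a,\nabla b,\nabla Z)$. Define
\[
m(a,b)=\sup_{y\in\R^2}\#\{x\in S:\ a(x)=y_1,\ b(x)=y_2,\ J(a,b)(x)\ne0\},
\]
which is symmetric in $a$ and $b$. The gradients of $F_u$ and $G_v$ are normal to $\gamma$, and they are independent because $F_{uu}G_{vv}\ne0$. So $J(F_u,G_v)\ne0$ at each crossing, and
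\begin{equation}\label{eq:start}
2n\le m(F_u,G_v).
\end{equation}

\textbf{Step 2: Rolle's theorem on circles.} We claim that for every smooth $w>0$,
\begin{equation}\label{eq:rolle}
m(a,b)\le m\bigl(wJ(a,b),\,b\bigr).
\end{equation}
Take $j$ points counted in $m(a,b)$ for some $y$. By the inverse function theorem on $S$, they persist under small changes of $y$. By Sard's theorem we may therefore assume that $y_2$ is a regular value of $b|_S$, and that $y_1$ is a regular value of $a$ on the curve $S\cap\{b=y_2\}$. This curve is a finite union of circles. The field $\xi=\nabla b\times\nabla Z$ is tangent to it and nowhere zero on it, and $\xi\cdot\nabla a=J(a,b)$.

The solutions of $a=y_1$ cut out at least $j$ disjoint open arcs on these circles, and $J(a,b)$ has opposite signs at the two ends of each arc. So $wJ(a,b)$ takes every sufficiently small value on each arc. Choose such a value that is regular for $wJ(a,b)$ on the curve. At the resulting $j$ points, $J(wJ(a,b),b)=\xi\cdot\nabla(wJ(a,b))\ne0$. This proves \eqref{eq:rolle}.

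\textbf{Step 3: removing the logarithms.} Put $J_1=W_PW_Q\,J(F_u,G_v)$ and $J_2=W_Q\,J(G_v,J_1)$. By \eqref{eq:start} and two uses of \eqref{eq:rolle},
\[
2n\le m(J_1,G_v)\le m(J_2,J_1).
\]
By Lemma~\ref{lem:degree}, the entries of $W_P\nabla F_u$ and $W_Q\nabla G_v$ are polynomials of multidegree at most $(5d,3k_P+2,0)$ and $(5d,0,3k_Q+2)$. Hence $Z$, $J_1$, $J_2$ are polynomials of multidegree at most $2\delta$, $3\delta$, $6\delta$. The points counted in $m(J_2,J_1)$ are nonsingular solutions of $Z=0$, $J_2=y_1$, $J_1=y_2$, so they are isolated in $\mathbb C^3$. B\'ezout's theorem gives $2n\le2\cdot3\cdot6\cdot3!\,\delta_1\delta_2\delta_3=216\,\delta_1\delta_2\delta_3$.
\end{proof}

For a single pair we also need to count multiplicities.

\begin{lemma}\label{lem:mult}
Fix a Gaussian pair with distinct classes, with associated $F$, $W$ and $u(t)$. For a polynomial $q(u,t)$ write $\hat q(t)=q(u(t),t)$. Let $p$ be a real polynomial of degree at most $5d$ in $t$ and $3d+2$ in $u$, with $\hat p\not\equiv0$. Then $\hat p$ has at most $4\cdot10^4d^2$ zeros, counted with multiplicity, in any compact interval $I\subset(0,\infty)$.
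\end{lemma}

\begin{proof}
We may assume $p$ is nonconstant. Write $p=\prod_lq_l$ with $q_l$ irreducible over $\R$, repetitions allowed. No $\hat q_l$ vanishes identically. Let $z_l$ be the number of distinct zeros of $\hat q_l$ in $I$, and let $z_l+e_l$ be the number with multiplicity.

For small $\varepsilon_l>0$, the function $\hat q_l^{\,2}-\varepsilon_l$ has a zero near each of the $z_l$ zeros of $\hat q_l$. Choose the $\varepsilon_l$ one after another, each avoiding finitely many values, so that all these new zeros are distinct and no $\hat q_l^{\,2}-\varepsilon_l$ vanishes identically. Apply Lemma~\ref{lem:zeros} to $H=\prod_l(q_l^2-\varepsilon_l)$, with $\delta=(10d,6d+4,3)$ and any auxiliary second pair having equal covariances and distinct means. This gives
\[
\sum_lz_l\le3240\,d(6d+4)\le32400\,d^2 .
\]

To bound $e_l$, let $X=WF_{uu}\,\partial_t-WF_{ut}\,\partial_u$. Its coefficients, like $p$, are polynomials of total degree at most $8d+2\le10d$. Since $u'=-F_{ut}/F_{uu}$, we have $\widehat{Xq}=\widehat{WF_{uu}}\cdot\hat q\,'$, and the first factor never vanishes. If $q_l$ divides $Xq_l$, then $\hat q_l$ is a nonzero solution of a homogeneous first-order linear differential equation. It has no zeros, so $e_l=0$.

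Otherwise $q_l$ and $Xq_l$ are coprime over $\R$, and hence over $\mathbb C$. Suppose $\hat q_l$ vanishes to order $j\ge1$ at $t_0$. Then $\hat q_l$ and $\widehat{Xq_l}$ both vanish to order at least $j-1$. So $q\mapsto\hat q$ maps the local ring at $(u(t_0),t_0)$, modulo the ideal $(q_l,Xq_l)$, onto $\mathbb C[t]/(t-t_0)^{j-1}$. The intersection multiplicity of $q_l$ and $Xq_l$ at this point is therefore at least $j-1$. B\'ezout's theorem in the plane gives $e_l\le20d\deg q_l$, so $\sum_le_l\le200\,d^2$.
\end{proof}

\subsection{The curve depends on every parameter}

A rigid motion applied to both classes does not change $C_P(t)$. After such a motion, $\mu_0=0$ and $\Sigma_0-\Sigma_1$ is diagonal, so that
\[
\mu_1=\Delta,\qquad \Sigma_0=\diag(\alpha)+E,\qquad \Sigma_1=\diag(\beta)+E,
\]
where $E$ is symmetric with zero diagonal. The parameter $\theta=(\Delta,\alpha,\beta,E)$ has
\[
N=3d+\binom d2=\frac{d(d+5)}2
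\]
coordinates. Let $\Theta$ be the set of $\theta$ with positive definite covariances and distinct classes. It is a convex open set with a subspace of codimension $2d\ge2$ removed, so it is connected. Write $C_\theta(t)$ for the noisy Chernoff Information.

\begin{lemma}\label{lem:rank}
For all $\theta$ in an open dense subset of $\Theta$, the $N$ functions $t\mapsto\partial_{\theta_j}C_\theta(t)$ are linearly independent on every nondegenerate interval in $(0,\infty)$.
\end{lemma}

\begin{proof}
We first find one such $\theta$. Take $E=0$ and $\Delta=(1,\dots,1)$, and put $L_i=t+u\alpha_i+(1-u)\beta_i$. Choose the $2d$ positive numbers $\alpha_i,\beta_i$ distinct, and such that no two of the lines $L_i=0$ are parallel and no three are concurrent. Differentiating \eqref{eq:F} gives
\begin{align*}
F_{\Delta_i}&=\frac{u(1-u)}{L_i}, &
F_{\alpha_i}&=-\frac{u^2(1-u)}{2L_i^2}+\frac u{2L_i}-\frac u{2(t+\alpha_i)},\\
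F_{E_{ij}}&=-\frac{u(1-u)}{L_iL_j}\quad(i<j), &
F_{\beta_i}&=-\frac{u(1-u)^2}{2L_i^2}+\frac{1-u}{2L_i}-\frac{1-u}{2(t+\beta_i)} .
\end{align*}
These rational functions of $(u,t)$ are linearly independent. Indeed, only $F_{\alpha_i}$ has a pole along $t=-\alpha_i$, and only $F_{\beta_i}$ has one along $t=-\beta_i$. So any linear relation reduces to
\[
\sum_i\frac{b_i}{L_i}+\sum_{i<j}\frac{b_{ij}}{L_iL_j}=0 .
\]
Multiplying by $L_iL_j$ and evaluating at the point $L_i=L_j=0$ gives $b_{ij}=0$. The pole along $L_i=0$ then gives $b_i=0$.

Next, no nonzero polynomial vanishes identically on the curve $(u(t),t)$. The equation $F_u=0$ has the form
\[
R(u(t),t)=\sum_i\log\frac{t+\alpha_i}{t+\beta_i}
\]
with $R$ rational. If $u(t)$ were an algebraic function, the right side would be algebraic too. This is impossible, because continuing it around $t=-\alpha_1$ produces infinitely many branches. Hence the functions $\partial_{\theta_j}C_\theta(t)=F_{\theta_j}(u(t),t)$ are linearly independent at this $\theta$.

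It follows that $\det[\partial_{\theta_j}C_\theta(t_i)]\ne0$ for some $t_1,\dots,t_N>0$. This determinant is analytic in $\theta$ on the connected set $\Theta$, so it is nonzero on an open dense subset. There the functions are independent on $(0,\infty)$, and by analyticity in $t$ also on every nondegenerate subinterval.
\end{proof}

\subsection{Proof of the theorem}

\begin{restated}[Restatement of Theorem~\ref{thm:general}]
(i) If $f\not\equiv0$, then $f$ and $f'$ each have at most $10^4d(k_P+1)(k_Q+1)$ positive zeros. (ii) For $Q$ in an open dense set, the largest number of reversals in $I$, over $P$ in a sufficiently small neighborhood of $Q$, lies between $N-1$ and $4\cdot10^4d^2$.
\end{restated}

\begin{proof}
\textbf{Part (i).} Since $f\to0$ and $f\not\equiv0$, also $f'\not\equiv0$. If both pairs have distinct classes, let $H=W_PW_Q(F_t-G_t)$. Then $H\circ\gamma$ is a positive function times $f'$. By Lemma~\ref{lem:degree}, we may apply Lemma~\ref{lem:zeros} with $\delta=(10d,3k_P+3,3k_Q+3)$. So $f'$ has at most $9720\,d(k_P+1)(k_Q+1)$ zeros. If, say, $Q_0=Q_1$, the same bound follows by taking $H=W_PF_t$ and an auxiliary second pair with equal covariances and distinct means.

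By Rolle's theorem, $f'$ vanishes between any two zeros of $f$. It also vanishes after the last one, because $f\to0$. So $f$ obeys the same bound. Every behavior is then a word of length $O(d^3)$, and there are finitely many such words.

\textbf{Part (ii): the generic set.} Let $\Theta^*$ consist of the parameters in the set of Lemma~\ref{lem:rank} for which the numbers $\alpha_i-\beta_i$ are distinct. It is open and dense in $\Theta$. Let $\mathcal U$ be the set of pairs obtained from $\Theta^*$ by rigid motions, which is dense among Gaussian pairs.

Let $Q\in\mathcal U$, in coordinates where it has parameter $\theta\in\Theta^*$, and let $P^{(n)}\to Q$. The covariance difference of $P^{(n)}$ tends to a diagonal matrix with simple spectrum. It is therefore diagonalized by orthogonal matrices tending to the identity. So, up to rigid motions, $P^{(n)}$ has parameters $\theta_n\to\theta$. In particular $\mathcal U$ is open.

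\textbf{Part (ii): lower bound.} By Lemma~\ref{lem:rank} there are $t_1<\dots<t_N$ in $I$ such that
\[
\theta'\longmapsto\bigl(C_{\theta'}(t_i)-C_\theta(t_i)\bigr)_{i=1}^N
\]
has an invertible derivative at $\theta$. By the inverse function theorem, every neighborhood of $\theta$ contains a $\theta'$ at which this vector equals $((-1)^i\varepsilon)_{i=1}^N$ for some $\varepsilon>0$. The pair $P$ with parameter $\theta'$ has at least $N-1$ reversals in $I$.

\textbf{Part (ii): upper bound.} Suppose $P^{(n)}\to Q$ and each signed gap $f_n=C_{\theta_n}-C_\theta$ has at least $k\ge1$ reversals in $I$. It suffices to show that $k\le4\cdot10^4d^2$. We have $\theta_n\ne\theta$, so along a subsequence $(\theta_n-\theta)/\|\theta_n-\theta\|$ tends to a unit vector $b$. By joint analyticity,
\[
\frac{f_n}{\|\theta_n-\theta\|}\longrightarrow\psi=\sum_jb_j\,\partial_{\theta_j}C_\theta
\]
uniformly on $I$, together with each derivative in $t$. By Lemma~\ref{lem:rank}, $\psi\not\equiv0$.

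Pass to a further subsequence along which $k$ distinct zeros of $f_n$ converge. If $j$ of them have the same limit, Rolle's theorem shows that $\psi$ vanishes there to order at least $j$. Thus $\psi$ has at least $k$ zeros in $I$, counted with multiplicity. Finally, $\psi(t)$ is a positive function times $p(v(t),t)$, where $p=W_Q\sum_jb_jG_{\theta_j}$. Lemmas~\ref{lem:degree} and~\ref{lem:mult}, applied to $Q$, give $k\le4\cdot10^4d^2$.
\end{proof}

\section{Gaussian Mixture Proofs}\label{app:mix}

Throughout this appendix, $x(t)=e^{-1/(1+t)}$.

\begin{lemma}\label{lem:separate}
For a probability vector $(w_0,\dots,w_n)$ and $L>0$, let
\[
P_0=\sum_jw_j\,\N(jL,1),\qquad P_1=\sum_jw_j\,\N\bigl(jL+\sqrt{8j},1\bigr).
\]
As $L\to\infty$, $C_P(t)\to-\log\sum_jw_jx(t)^j$ uniformly on $[0,\infty)$.
\end{lemma}

\begin{proof}
Fix $t$, and let $\varphi_j$ and $\chi_j$ be the noisy densities of the $j$th components of $P_0$ and $P_1$. By \eqref{eq:F}, $\int\varphi_j^{1-u}\chi_j^u=x^{4u(1-u)j}\ge x^j$, with equality at $u=1/2$. H\"older's inequality gives
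\[
\Bigl(\sum_jw_j\varphi_j\Bigr)^{1-u}\Bigl(\sum_jw_j\chi_j\Bigr)^u\ge\sum_jw_j\varphi_j^{1-u}\chi_j^u .
\]
Integrating gives the lower bound below. The upper bound follows by taking $u=1/2$ and using subadditivity of the square root:
\[
\sum_jw_jx^j\ \le\ e^{-C_P(t)}\ \le\ \sum_jw_jx^j+\sum_{i\ne j}\sqrt{w_iw_j}\int\sqrt{\varphi_i\chi_j}.
\]
The last sum tends to $0$ as $L\to\infty$, which proves pointwise convergence. Each $C_P$ is nonnegative, and it is non-increasing by the data processing inequality. The limit is continuous and tends to $0$. Comparing values on a fine finite grid shows that the convergence is uniform.
\end{proof}

\begin{restated}[Restatement of Theorem~\ref{thm:mix}]
Every continuous $g:[0,\infty)\to\R$ that tends to $0$ is a uniform limit of signed gaps of finite mixtures of unit-variance Gaussians on $\R$.
\end{restated}

\begin{proof}
The function $y(t)=x(t)/(1+x(t))$ increases from $1/(1+e)$ to $1/2$. Since $g\to0$, there is a positive continuous function $\rho$ on $[0,1]$ with $\rho(y(t))=e^{-g(t)}$ and $\rho(1/2)=1$. By Bernstein's approximation theorem, the polynomials
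\[
B_n(y)=\sum_{j=0}^n\rho(j/n)\binom njy^j(1-y)^{n-j}
\]
converge uniformly to $\rho$. Build the two groups as in Lemma~\ref{lem:separate}, from the probability vectors
\[
w^Q_j=2^{-n}\binom nj,\qquad w^P_j=\frac{\rho(j/n)}{B_n(1/2)}\,w^Q_j .
\]
As $L\to\infty$, the signed gap converges uniformly to
\[
-\log\frac{\sum_jw^P_jx(t)^j}{\sum_jw^Q_jx(t)^j}=-\log\frac{B_n(y(t))}{B_n(1/2)} .
\]
Since $\rho$ is bounded away from zero, this converges uniformly to $g$ as $n\to\infty$. Choosing $n$ and then $L$ large completes the proof.
\end{proof}

\end{document}
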